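\documentclass[aip,graphicx]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\divr}{\operatorname{div}_\rho}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Unbiased Compressible Hybrid Monte Carlo with a Dimension-Free Step Size
for Summable Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Hybrid Monte Carlo is unbiased at the price of a step size that shrinks as the
dimension $N$ grows. This price is shown to be avoidable for smooth potentials
whose second and higher derivatives are bounded and absolutely summable,
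uniformly in $N$. For a coordinatewise isokinetic dynamics, explicit
compressible integrators of every even order $k$ are constructed that preserve
the target distribution exactly. The main result concerns the chain that
alternates such an integrator, of step size $h$, with a partial refreshment of
positions and velocities of strength $\eta$. Its $n$-step transition operator
is within $Ch^k/\eta$ of that of the exactly integrated chain, in the $L^2$
operator norm, uniformly in both $n$ and $N$. No convexity is assumed. If the
potential is also convex, with normalized Poincar\'e constant $\kappa$, an
effectively independent sample costs $O((\kappa\log\kappa)^{1/2+1/(2k)})$
sweeps through the coordinates in equilibrium, whatever the value of $N$.
\end{abstract}

\maketitle

\section{Summary}

Much of the computing time in statistical mechanics and Bayesian inference is
spent sampling from a density
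\[\rho_\mathrm{x}(x)\propto\exp(-V(x)),\quad x=[x_1,\ldots,x_N]\T,\]
with $N$ large. Samplers based on dynamics are attractive because inertia lets
them travel ballistically where a random walk would diffuse.

Such samplers present a choice. If every move of the discretized dynamics is
accepted, the step size can be held fixed as $N$ grows, but the samples are
biased. If a Metropolis test is applied, as in hybrid Monte Carlo
(HMC),\cite{DKPR87,Horo91} the bias disappears, but the step size must
decrease with $N$. Fang, Sanz-Serna, and Skeel\cite{FaSS14} identify the
closing of this gap as a research challenge. They also show that HMC does not
require volume-preserving maps, and they leave open how much can be gained from
that freedom.

This article uses compressible maps to close the gap for potentials with
\emph{summable interactions}. By this is meant a smooth $V$, on a flat torus or
on $\R^N$ with $\rme^{-V}$ integrable, such that
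\begin{equation}\label{eq:A}
 \sum_{j_1,\ldots,j_r}\sup_x|\partial_i\partial_{j_1}\cdots\partial_{j_r}V(x)|
 \le L_r\quad\mbox{for all $i$ and all $r\ge1$}.
\end{equation}
The unit of length is chosen so that $L_1\le1$. The force $F=-\nabla V$ may be
unbounded. Condition~(\ref{eq:A}) holds uniformly in $N$ for lattice models
with finite-range or summable couplings whose terms have bounded second and
higher derivatives. It is assumed throughout. The letters $C$ and $c$ denote
positive constants that depend only on the order $k$ of the integrator and on
$L_2,L_3,\ldots$, and \emph{never on $N$}.

Work is counted in \emph{sweeps}. A sweep visits each coordinate $x_i$ once and
evaluates a bounded number of derivatives and differences of $V$ in that
coordinate. For finite-range or pair interactions, it costs a fixed multiple of
one force evaluation.

There are three contributions.
\begin{enumerate}
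\item For a coordinatewise isokinetic dynamics there is an explicit integrator
of any even order $k$ that preserves the target exactly
(Theorem~\ref{th:int}). No acceptance test is needed.
\item Combined with a refreshment of positions and velocities of strength
$\eta$, it gives a chain whose transition operators are within $Ch^k/\eta$ of
those obtained by exact integration, for all times and all square-integrable
observables (Theorem~\ref{th:main}). Once $h^k\le c\eta$, the two relaxation
times agree within a factor of 2, however large the system and however high its
barriers. For bounded forces it suffices to refresh the velocities, and the
factor is 4 (Theorem~\ref{th:bdd}).
\item For convex $V$ with Poincar\'e constant at most $\kappa$, the relaxation
time is $O((\kappa\log\kappa)^{1/2+1/(2k)})$ sweeps
(Theorem~\ref{th:convex}). To our knowledge, this is the first bound for an
unbiased sampler on this class that is both independent of $N$ and better than
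the diffusive $O(\kappa)$.
\end{enumerate}

The reason that $N$ disappears is simple. The error of an integrator is a
vector field whose length is of order $h^k\sqrt N$. If the integrator preserves
the target, this field is the weighted divergence of an antisymmetric matrix.
For the integrators given here, that matrix has spectral norm $O(h^k)$. One
integration by parts then replaces the length of the vector by the norm of the
matrix.

\subsection{Discussion}

The results concern relaxation in $L^2$, which is what controls the effective
sample size of a run in equilibrium. The bound they give for equilibration has
an extra factor, the logarithm of the initial $\chi^2$ divergence, and this can
be of order $N$ for a cold start.

Condition~(\ref{eq:A}) excludes singular and quartic potentials, as well as
dense couplings that are small only through cancellation. The method relies on
cheap access to single coordinates, so nothing is claimed about the number of
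calls to a black-box gradient. The constants have not been optimized, and no
numerical experiments are reported.

\subsection{Outline of paper}

Section~\ref{sec:mcmc} fixes notation, reviews earlier work, and describes the
dynamics and the refreshment. Section~\ref{sec:gen} constructs the integrator
and proves the main theorem. Section~\ref{sec:ex} treats convex potentials and
bounded forces. The longer demonstrations are in the appendices.

\section{MCMC Methods}\label{sec:mcmc}

\subsection{Relaxation times}

Let a Markov chain on phase space have stationary density $\rho$, and let
$\calP\phi(z)$ be the expectation of $\phi$ one step after $z$. Write
$(\phi,g)=\int\phi\,\bar g\,\rho\,\rmd z$, and let $\|\cdot\|$ denote both the
associated norm and the operator norm. The operator norm on functions of mean
zero is $\|\cdot\|_0$. The \emph{relaxation time} is
\[n(\calP)=\min\{n:\|\calP^n\|_0\le\tfrac12\}.\]
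Since $\sum_{n\ge0}\|\calP^n\|_0\le2n(\calP)$, every square-integrable
observable has integrated auto-correlation time at most $4n(\calP)$.

Unless stated otherwise, test functions are $C^1$ and bounded, with bounded
gradient. This class is dense in $L^2$ and is preserved by the maps and
refreshments used below.

\subsection{Hybrid Monte Carlo in high dimension}

For product targets, a Metropolis test applied to all coordinates at once
requires $h$ of order $N^{-1/4}$ with the leapfrog method.\cite{BPRS13} For an
integrator of order $k$ the corresponding scaling is
$N^{-1/(2k)}$.\cite{CrGo89} Recent mixing bounds for Metropolized dynamics
achieve $N^{1/4}$ without a warm start,\cite{ZhAC26} or a square-root
dependence on the condition number.\cite{BouR26,Ober26} They need less
structure than Eq.~(\ref{eq:A}), but each contains a positive power of $N$.

Coordinatewise updates can avoid this power. One may test each particle
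separately,\cite{BoVa12} or conserve energy by means of Laplace
momenta;\cite{NiDL20} both devices involve momentum reversals. For strongly
convex $V$ of condition number $\kappa$, the Gibbs sampler relaxes in
$O(\kappa)$ sweeps,\cite{AsLZ24} which is the diffusive rate. Langevin dynamics
in continuous time needs only time $O(\sqrt\kappa)$,\cite{CaLW23} the best
possible order for a lift of a diffusion.\cite{EbLo24} The work closest in aim
to Theorem~\ref{th:convex} is Ref.~\onlinecite{AcGi26}, which gives a
dimension-free ballistic sampler for conditionally conjugate models.

Another line of work seeks integrators whose proposals are always accepted. It
would suffice to conserve both energy and volume, which Tupper\cite{Tupp06}
proves impossible for general systems with one degree of freedom, given
finitely many evaluations. See Ref.~\onlinecite{EVPI26} for recent work on
conserving both. One can instead conserve energy alone and approximate the
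Jacobian,\cite{McWa22} or integrate a terraced approximation of $V$
exactly.\cite{RoOr23} In the framework of Ref.~\onlinecite{FaSS14}, the
acceptance ratio for a map $\Psi$ is
\begin{equation}\label{eq:ratio}
 \frac{\rho\circ\Psi}{\rho}\,|\det\partial_z\Psi|.
\end{equation}
Only the product of the two factors has to equal 1. That is the route taken
here.

\subsection{Coordinatewise isokinetic dynamics}

Give each coordinate its own isokinetic constraint, in the spirit of
Ref.~\onlinecite{MiTM04}. Specifically, let the velocity $v_i\in[-1,1]$ be the
first component of a unit vector in $\R^7$. Put
\[\gamma(v)=\tfrac{15}{16}(1-v^2)^2,\qquad\theta(v)=\tfrac16(1-v^2),
\qquad\mbox{so that}\quad(\gamma\theta)'=-v\gamma.\]
The isokinetic equations and their invariant density are then
\begin{equation}\label{eq:iso}
 \frac{\rmd}{\rmd t}x_i=v_i,\quad\frac{\rmd}{\rmd t}v_i=\theta(v_i)F_i,\qquad
 \rho(z)=\rho_\mathrm{x}(x)\prod_i\gamma(v_i),\quad z=(x,v).
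\end{equation}
The momentum $p_i=6\operatorname{artanh}v_i$ satisfies
$(\rmd/\rmd t)p_i=F_i$.

To accommodate unbounded forces, a coordinate is slowed where its force is
large. Fix a smooth $\zeta:\R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes
outside $[-2,2]$, and put $\zeta_i=\zeta\circ F_i$. The dynamics used in this
article is
\begin{equation}\label{eq:dyn}
 \frac{\rmd}{\rmd t}x_i=\zeta_iv_i,\qquad
 \frac{\rmd}{\rmd t}v_i=\theta(v_i)(\zeta_iF_i+\partial_i\zeta_i).
\end{equation}
Its vector field is denoted by $f$ and its flow by $\Phi_t$. It coincides with
Eq.~(\ref{eq:iso}) if $|F_i|\le1$.

For an antisymmetric matrix $A(z)$, define the vector field
$(\divr A)_\alpha=\rho^{-1}\sum_\beta\partial_\beta(\rho A_{\alpha\beta})$. This
field preserves $\rho$, and $A$ is called a \emph{stream matrix} for it. If $A$
and $\divr A$ are smooth and bounded, integration by parts gives
\begin{equation}\label{eq:parts}
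 (\divr A\cdot\nabla\phi,\;g)=\int\nabla\bar g\T A\,\nabla\phi\;\rho\,\rmd z.
\end{equation}
Second derivatives cancel by antisymmetry, and there is no boundary term
because $\gamma(\pm1)=0$. The field $f$ has a block diagonal stream matrix, with
entries
\begin{equation}\label{eq:stream}
 A_{v_ix_i}=-A_{x_iv_i}=\zeta_i\theta(v_i).
\end{equation}

\subsection{Partial refreshment}

Let $0<\eta\le\frac12$, and let $\xi$ denote a standard Gaussian vector. Both
of the following moves are modeled on the proximal sampler.\cite{LeST21}

\emph{Velocity refreshment $\calS_v$.} Set $y=v+\sqrt\eta\,\xi$, and redraw
each $v_i$ from the density proportional to
$\gamma(v_i)\exp(-(v_i-y_i)^2/(2\eta))$. This does not involve $V$.

\emph{Position refreshment $\calS_x$.} Set $y=x+\sqrt\eta\,\xi$. Perform one
forward and one backward Gibbs pass through the coordinates for the density
proportional to $\exp(-V(x)-|x-y|^2/(2\eta))$. (On a torus, regard $V$ as a
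periodic function.)

Each conditional potential in $\calS_x$ has second derivative within 1 of
$1/\eta$. The contraction $x_i\leftarrow y_i+\eta F_i$ locates its minimum to
accuracy $\sqrt\eta$, after which rejection sampling from a Gaussian gives an
exact draw in a bounded expected number of trials. In equilibrium, $x_i$ is
already $O(\sqrt\eta)$ from the minimum in mean square. The expected cost of
$\calS_x$ in equilibrium is therefore $O(1)$ sweeps.

\begin{lemma}\label{le:S}
Let $\calS$ be $\calS_v$, $\calS_x$, or $\calS_x\calS_v$, and let $\nabla$ be
the gradient in the refreshed variables. Then $\calS$ preserves $\rho$, is
self-adjoint with $0\le\calS\le I$, and satisfies
\begin{align}
 \eta\|\nabla\calS\phi\|^2&\le3(\|\phi\|^2-\|\calS\phi\|^2),\label{eq:S1}\\
 ((I-\calS)\phi,\phi)&\le2\eta\|\nabla\phi\|^2.\label{eq:S2}
\end{align}
\end{lemma}
This is shown in Appendix~\ref{app:S}.

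\section{General Theory}\label{sec:gen}

\subsection{The method and its properties}

\begin{theorem}\label{th:int}
Assume Eq.~(\ref{eq:A}), and let $k\ge2$ be even. There are a constant $h_0>0$,
independent of $N$, and maps $\Psi_h$, $0<h\le h_0$, with these properties:
\begin{enumerate}
\item[(i)] $\Psi_h$ is explicit with respect to $V$ and its derivatives, and it
takes a number of sweeps that depends only on $k$.
\item[(ii)] $\Psi_h$ is a diffeomorphism that preserves $\rho$, and every
component of $\Psi_h-\Phi_h$ is bounded by $Ch^{k+1}$.
\item[(iii)] If $\nu$ is a positive integer and $\tau=\nu h\le1$, then
\begin{equation}\label{eq:weak}
 |(\phi\circ\Psi_h^\nu-\phi\circ\Phi_\tau,\;g)|
 \le Ch^k\|\nabla\phi\|\,\|\nabla g\|.
\end{equation}
\end{enumerate}
\end{theorem}

``Explicit'' has the meaning it has in Ref.~\onlinecite{FaSS14}: the potential
is evaluated only at points already computed. The equations that remain to be
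solved are scalar and monotone.

\medskip\noindent
\textbf{Algorithm 1.} Given $z$, one step of the Markov chain consists of three
substeps:
\begin{enumerate}
\item[(1)] Apply the refreshment $\calS$.
\item[(2)] Replace $z$ by $\Psi_h^\nu(z)$.
\item[(3)] Apply the refreshment $\calS$ again.
\end{enumerate}
By (ii), the ratio~(\ref{eq:ratio}) is identically 1. Each substep preserves
$\rho$, so reversibility of $\Psi_h$ is not required. Let $\calP_h$ be the
transition operator of this chain. Let $\calP$ be that of the \emph{ideal}
chain, which has $\Phi_\tau$ in place of $\Psi_h^\nu$.

\begin{theorem}\label{th:main}
Assume Eq.~(\ref{eq:A}). Let $\calS=\calS_x\calS_v$, $0<\eta\le\frac12$,
$h\le h_0$, and $\tau=\nu h\le1$. Then
\[\sup_{n\ge1}\|\calP_h^n-\calP^n\|\le C\,\frac{h^k}{\eta}.\]
In particular, if $h^k\le c\eta$, then
$\frac12n(\calP)\le n(\calP_h)\le2n(\calP)$.
\end{theorem}

The rest of this section proves the two theorems.

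\subsection{An exact step in the plane}\label{ss:plane}

Freeze all variables except one pair $(x_i,v_i)$, and drop the subscript.
Introduce the distribution function of the velocity,
\[G(v)=\int_{-1}^v\gamma=\tfrac1{16}(1+v)^3(3v^2-9v+8),\qquad m=G/\gamma.\]
The function $m$ is smooth on $[-1,1)$ with a simple zero at $-1$, and
$G^{1/3}$ is a smooth coordinate on that interval. In the variables $x$ and
$\rme^{-V(x)}G(v)$, the target measure is area under the graph of $\rme^{-V}$.
Holding such a height fixed while $x$ moves is a device used for Metropolis
updates by Neal\cite{Neal12} and by Murray and Elliott.\cite{MuEl12} Here it is
combined with a generating function.

Call a smooth function $s(x,u)$ on $\R\times[-1,1]$ \emph{admissible} if it
vanishes for $u=-1$ and for $u\ge\frac12$. Define the smooth functions
\[a=-\frac{(\gamma s)_u}{\gamma},\qquad b=s_x+F\,(s+ma),\qquad
 J=1+a_x-Fma_u,\]
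where subscripts denote partial derivatives. The step $(x,v)\mapsto(x',v')$ is
\begin{align}
 G(u)-\gamma(u)b(x,u)&=G(v),\label{eq:kick}\\
 x'=x+a(x,u),\qquad G(v')&=\rme^{V(x')-V(x)}G(u).\label{eq:drift}
\end{align}
Equation~(\ref{eq:kick}) is solved for $u$ with $x$ fixed, so the step is
explicit.

\begin{lemma}\label{le:plane}
If $s$ is admissible and $|J-1|\le\frac12$, this step is a diffeomorphism of
$\R\times[-1,1]$ that preserves $\rme^{-V}\gamma\,\rmd x\,\rmd v$.
\end{lemma}

\noindent\emph{Proof.}
From $(\gamma s)_u=-\gamma a$ and $\gamma m=G$ one gets
$(\gamma b)_u=\gamma\,(1-J)$. The left-hand side of Eq.~(\ref{eq:kick})
therefore has derivative $\gamma J$ and increases from 0 to 1. Hence
$v\mapsto u$ is a bijection, with $\gamma(v)\rmd v=J\gamma(u)\rmd u$.

Equation~(\ref{eq:drift}) holds $Y=\rme^{-V(x)}G(u)$ fixed. For fixed $Y>0$,
regard $a$ as a function of $x$. It vanishes where
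$Y\ge G(\frac12)\rme^{-V(x)}$, so it extends smoothly by zero to all of $\R$.
Since $\partial u/\partial x=-Fm$ at fixed $Y$, the map $x\mapsto x+a$ has
derivative $J\ge\frac12$ and is a bijection of $\R$. It fixes every point
outside $\{x:Y<\rme^{-V(x)}\}$, so it maps that set onto itself. Moreover,
\[\rme^{-V(x')}\gamma(v')\,\rmd x'\rmd v'=\rmd x'\rmd Y=J\,\rmd x\,\rmd Y
 =J\rme^{-V(x)}\gamma(u)\,\rmd x\,\rmd u
 =\rme^{-V(x)}\gamma(v)\,\rmd x\,\rmd v.\]

The step is the identity for $v\ge\frac12$. Near $v=-1$, each of the two
velocity updates multiplies the coordinate $G^{1/3}$ by a smooth positive
factor. Indeed, $G(v)=(1-b/m)G(u)$, where $1-b/m$ is smooth and is an average
of values of $J$. On $v=-1$ itself, $x\mapsto x+a$ again has derivative $J$.
Thus the step is a diffeomorphism up to the boundary. \hfill$\square$

\subsubsection{Generating function and stream matrix}

Put $\Gamma(x,Y)=-\rme^{-V(x)}\gamma(u)s(x,u)$. Then $\Gamma_Y=a$ and
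$\Gamma_x=-\rme^{-V}\gamma b$. With $Y_0=\rme^{-V(x)}G(v)$, the step reads
\[x'=x+\Gamma_Y(x,Y),\qquad Y_0=Y+\Gamma_x(x,Y).\]
Suppose that $s$ depends on a parameter $t$. Differentiating these relations
shows that $(x',Y)$ moves according to the Hamiltonian $H_t$ defined by
$H_t(x',Y)=\Gamma_t(x,Y)$. A Hamiltonian of the form $-\rme^{-V}\gamma\sigma$
corresponds to the stream matrix with $A_{vx}=-A_{xv}=\sigma$. The vector field
that generates the family of steps thus has stream matrix entry
\begin{equation}\label{eq:sigma}
 \sigma(x',v')=s_t(x,u)\,m(v')/m(u).
\end{equation}
This is smooth up to the boundary, because $s_t$ is admissible.

\subsection{Integrators from splittings}\label{ss:split}

Fix a smooth $\chi$ with $\chi(v)=0$ for $v\ge\frac12$ and
$\chi(v)+\chi(-v)=1$. Split $f$ into the $2N$ planar fields $f_i^-$ and $f_i^+$
whose stream matrix entries are $\zeta_i\theta(v_i)\chi(v_i)$ and
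$\zeta_i\theta(v_i)\chi(-v_i)$, respectively. Splitting into planar fields
follows Feng and Shang.\cite{FeSh95} It is enough to treat $f_i^-$, because
the reflection $(x_i,v_i)\mapsto(-x_i,-v_i)$ turns $f_i^+$ into the field
$f_i^-$ of the reflected potential.

The field $f_i^-$ has Hamiltonian $H=-\rme^{-V}\zeta(F)\gamma\theta\chi$. The
generating function of its flow solves the Hamilton--Jacobi equation
$\Gamma_t=H(x,Y+\Gamma_x)$, with $\Gamma=0$ at $t=0$. In terms of $s$, this is
\begin{equation}\label{eq:HJ}
 s_t=\zeta(F)\,\Theta(u,b/m),\qquad
 \Theta(u,\beta)=\frac{(\gamma\theta\chi)\circ G^{-1}((1-\beta)G(u))}{\gamma(u)}.
\end{equation}
The Taylor coefficients of $\Theta$ at $\beta=0$ are smooth in $u$, and they
vanish for $u=-1$ and for $u\ge\frac12$. Matching powers of $t$ in
Eq.~(\ref{eq:HJ}) determines a series $ts_1+t^2s_2+\cdots$, with
$s_1=\zeta(F)\theta\chi$. By induction, $s_j$ is admissible. It is a polynomial
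in $F',\ldots,F^{(j-1)}$, whose coefficients are fixed smooth functions of
$(F,u)$ vanishing for $|F|\ge2$.

Take $s=ts_1+\cdots+t^ks_k$ in Eqs.~(\ref{eq:kick}) and~(\ref{eq:drift}). By
Eq.~(\ref{eq:A}), $|J-1|\le C|t|$, so Lemma~\ref{le:plane} applies for
$|t|\le c$. The step commutes with any period of $V$. Its generating function
agrees with that of the flow through order $t^k$, and hence so does the step
itself (Sec.~VI.5 of Ref.~\onlinecite{HaLW06}).

Now form the symmetric Trotter--Strang product of the flows of
$f_1^-,\ldots,f_N^-,f_1^+,\ldots,f_N^+$. Raise its order to $k$ by Yoshida's
composition,\cite{Yosh90} and replace each planar flow by the step just
constructed. \emph{This defines $\Psi_h$.} It is a product of a fixed number of
sweeps, each with $t$ a fixed multiple of $h$. It preserves $\rho$, and it
agrees with $\Phi_h$ through order $h^k$. What remains is to make the error
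uniform in $N$.

\subsection{The error as a stream matrix}

The following is shown in Appendix~\ref{app:tame}. For a matrix, $|\cdot|$
denotes the spectral norm.

\begin{lemma}\label{le:tame}
For $|t|\le h_0$, the following hold at every point of phase space.
\begin{enumerate}
\item[(a)] Each component of $\partial_t^{k+1}\Psi_t$ and of
$\partial_t^{k+1}\Phi_t$ is bounded by $C$.
\item[(b)] The Jacobian matrices of $\Psi_t$, $\Phi_t$, and their inverses have
spectral norm at most $1+C|t|$.
\item[(c)] There is a smooth antisymmetric matrix $A_t$ such that
$\partial_t\Psi_t=(\divr A_t)\circ\Psi_t$ and $|\partial_t^kA_t|\le C$.
\end{enumerate}
\end{lemma}

Part (a) and Taylor's theorem complete the proof of
Theorem~\ref{th:int}(i),(ii).

To prove (iii), let $B_t$ be $A_t$ minus its Taylor polynomial in $t$ of degree
$k-1$. Because $\Psi_t$ has order $k$, the corresponding Taylor polynomial of
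$\divr A_t$ is just $f$. Because $\divr$ is linear and commutes with
$\partial_t$,
\[\divr B_t=\divr A_t-f,\qquad|B_t|\le C|t|^k.\]
Consequently,
\[\frac{\rmd}{\rmd t}\,\phi\circ\Phi_{h-t}\circ\Psi_t
 =\bigl(\divr B_t\cdot\nabla(\phi\circ\Phi_{h-t})\bigr)\circ\Psi_t.\]
Pair this with $g$, use the invariance of $\rho$ under $\Psi_t$, and apply
Eq.~(\ref{eq:parts}):
\[(\phi\circ\Psi_h-\phi\circ\Phi_h,\;g)=\int_0^h\!\!\int
 \nabla(\bar g\circ\Psi_t^{-1})\T B_t\,\nabla(\phi\circ\Phi_{h-t})\,
 \rho\,\rmd z\,\rmd t.\]
By (b) and invariance, this is at most
$Ch^{k+1}\|\nabla\phi\|\,\|\nabla g\|$ in absolute value. Apply the bound to
the pairs $\phi\circ\Phi_h^{\nu-1-j}$ and $g\circ\Psi_h^{-j}$, and sum over
$0\le j<\nu$. The sum telescopes, and $(1+Ch)^\nu\le C$. This gives
Eq.~(\ref{eq:weak}). \hfill$\square$

\medskip
Estimating a divergence-free drift through a bounded stream matrix is a
classical technique for diffusions.\cite{Osad87} It applies to the
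discretization error because the integrator preserves $\rho$ exactly.

\subsection{Proof of Theorem~\ref{th:main}}

Write
$\calP_h^n-\calP^n=\sum_{j<n}\calP_h^j(\calP_h-\calP)\calP^{n-1-j}$. By
Eq.~(\ref{eq:weak}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:duh}
 |((\calP_h^n-\calP^n)\phi,\;g)|\le Ch^k
 \Bigl(\sum_{j\ge0}\|\nabla\calS\calP^j\phi\|^2\Bigr)^{1/2}
 \Bigl(\sum_{j\ge0}\|\nabla\calS(\calP_h^*)^jg\|^2\Bigr)^{1/2}.
\end{equation}
Since $\|\calP\phi\|\le\|\calS\phi\|$, Eq.~(\ref{eq:S1}) gives
\[\eta\|\nabla\calS\calP^j\phi\|^2
 \le3(\|\calP^j\phi\|^2-\|\calP^{j+1}\phi\|^2).\]
The first sum in Eq.~(\ref{eq:duh}) is therefore at most $3\|\phi\|^2/\eta$.
The adjoint $\calP_h^*$ has the same form as $\calP_h$, with the map inverted,
so the second sum is at most $3\|g\|^2/\eta$. This proves the norm bound.

If $Ch^k/\eta\le\frac14$ and $n=2n(\calP)$, then
$\|\calP_h^n\|_0\le\frac14+\frac14$. The same holds with the chains
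interchanged. \hfill$\square$

\section{Two Examples}\label{sec:ex}

\subsection{Convex potentials}

Say that $\rho_\mathrm{x}$ has Poincar\'e constant at most $\kappa$ if
$\operatorname{Var}\phi\le\kappa\|\nabla\phi\|^2$ for functions $\phi(x)$. This
holds, in particular, if $\nabla^2V\ge I/\kappa$. As $L_1\le1$, the number
$\kappa$ plays the part of a condition number, with the largest absolute row
sum of the Hessian in place of its largest eigenvalue.

\begin{theorem}\label{th:convex}
Let $V$ be convex on $\R^N$, satisfy Eq.~(\ref{eq:A}), and have Poincar\'e
constant at most $\kappa$, where $\kappa\ge2$. Apply Algorithm~1, with
$\calS=\calS_x\calS_v$, to the rescaled potential $V(x/\sqrt{8\log\kappa})$.
Take
\[\tau=1,\qquad\eta=(8\kappa\log\kappa)^{-1/2},\qquad
 \nu=\lceil C_1\eta^{-1/k}\rceil,\]
where $C_1$ is a sufficiently large constant independent of $N$. Then
$n(\calP_h)\le C\sqrt{\kappa\log\kappa}$. In equilibrium, the expected cost of
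one relaxation time is at most
\[C(\kappa\log\kappa)^{1/2+1/(2k)}\quad\mbox{sweeps}.\]
\end{theorem}

It is shown in Appendix~\ref{app:convex} that $n(\calP)\le C/\eta$. The theorem
then follows from Theorem~\ref{th:main}, since a step of the chain costs
$O(\nu)$ sweeps.

Already for $k=2$ the exponent is $3/4$. As an illustration, consider an
anharmonic crystal $V=\sum_{i\sim j}U(x_i-x_j)$ on a $d$-dimensional box of
side $\ell$ with fixed boundary values. Suppose that $U''$ is bounded below by
a positive constant and that $U'',U''',\ldots$ are bounded. Then
$\kappa=O(\ell^2)$, and the cost is $O(\ell^{1+1/k})$ sweeps up to a logarithm.
The exponent is the same for every $d$, whereas the factor $N^{1/(2k)}$
associated with a global Metropolis test is $\ell^{d/(2k)}$.

\subsection{Bounded forces}

Forces are bounded, uniformly in $N$, for XY models and for $U(1)$ lattice
gauge theory at any fixed temperature. After a change of unit, $|F_i|\le1$, and
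the dynamics is Eq.~(\ref{eq:iso}). The position refreshment can then be
omitted. What is left is generalized HMC with no acceptance test and with a
fixed number of evaluations per step.

\begin{theorem}\label{th:bdd}
Assume Eq.~(\ref{eq:A}) and $|F_i|\le1$ for all $i$. Let $\calS=\calS_v$ and
$0<\eta\le\frac12$. There is a $\tau_0>0$, independent of $N$, such that for
$\tau=\nu h\le\tau_0$ and all $n$,
\[\|\calP_h^{n+2}\|_0\le\|\calP^n\|_0+C_\tau h^k/\eta,\]
and the same with $\calP$ and $\calP_h$ interchanged. The constant $C_\tau$
depends on $\tau$ but not on $N$. If $C_\tau h^k/\eta\le\frac14$, the two
relaxation times agree within a factor of 4.
\end{theorem}

The proof, in Appendix~\ref{app:bdd}, uses the flow to convert noise in $v$
into smoothing in $x$.

\appendix

\section{Demonstration of the Refreshment Inequalities}\label{app:S}

Two standard facts are used. The first is the Brascamp--Lieb inequality: a
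density $\rme^{-U}$ on a convex set with $\nabla^2U\ge\alpha I$ satisfies
$\operatorname{Var}\phi\le\alpha^{-1}\E|\nabla\phi|^2$.\cite{BaGL14} The second
is the Cram\'er--Rao inequality: if the logarithmic derivative of a probability
density with respect to a parameter has variance at most $\beta$, then the
squared derivative of $\E\phi$ is at most $\beta\operatorname{Var}\phi$.

Consider $\calS_x$. Under the joint law of $(x,y)$, the Gibbs update of $x_i$
is an orthogonal projection $E_i$. With $E=E_N\cdots E_1$, one has
$(\calS_x\phi,g)=(E\phi,Eg)$. Hence $\calS_x$ is self-adjoint, preserves
$\rho$, and satisfies $0\le\calS_x\le I$. The operator $E$ leaves conditional
expectations given $(y,v)$ unchanged, so
\[((I-\calS_x)\phi,\phi)=\|\phi\|^2-\|E\phi\|^2
 \le\E\operatorname{Var}(\phi\,|\,y,v)\le2\eta\|\nabla_x\phi\|^2.\]
The last step uses $\nabla^2V+I/\eta\ge I/(2\eta)$.

Let $x'$ be the result of the forward pass. Given $(y,x')$, the backward pass
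does not depend on the starting point $x$. The logarithmic derivative of the
density of $(y,x')$ with respect to $x$, along a unit vector $e$, is
\[\frac{e\cdot\xi}{\sqrt\eta}
 +\sum_i\bigl(l_i-\E[l_i\,|\,y,x'_1,\ldots,x'_{i-1}]\bigr),\qquad
 l_i=\sum_{j>i}e_jF_j(x'_1,\ldots,x'_i,x_{i+1},\ldots,x_N).\]
The terms are orthogonal martingale differences. By Brascamp--Lieb, the $i$th
has variance at most $2\eta(\sum_j|e_j|\sup|\partial_i\partial_jV|)^2$. Since
$L_1\le1$, the total variance is at most $1/\eta+2\eta\le2/\eta$. Therefore
\[\eta|\nabla_x\calS_x\phi|^2\le2(\calS_x|\phi|^2-|\calS_x\phi|^2),\]
and integration gives Eq.~(\ref{eq:S1}) with constant 2.

For $\calS_v$ the same arguments apply, with a single projection and with no
terms $l_i$. Both constants are then 1. Finally, $\calS_x$ and $\calS_v$
commute, so their product lies between 0 and $I$ and satisfies
$I-\calS_x\calS_v\le(I-\calS_x)+(I-\calS_v)$. This gives Eq.~(\ref{eq:S2}) for
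the product. To get Eq.~(\ref{eq:S1}), apply the bound for $\calS_x$ to
$\calS_v\phi$, apply the bound for $\calS_v$ to $\calS_x\phi$, and add.

\section{Demonstration of Bounds Uniform in the Dimension}\label{app:tame}

Let $T$ be an array of functions with one or more coordinate indices. Replace
each entry by the supremum of its absolute value, fix one index, and sum over
the others. Let $\tn T$ be the largest sum obtainable in this way. For a vector
this is the maximum norm. For a matrix it bounds the spectral norm, by Schur's
test.

Form a product of two arrays $T$ and $T'$ by identifying one index of each. The
shared index may be summed or left free, provided that some index remains. The
product has norm at most $\tn T\,\tn{T'}$. To see this, suppose that the fixed
index belongs to $T$, and sum first over the unshared indices of $T'$.

Call an array of functions of $(t,z)$ \emph{tame} if it and each of its
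derivatives have norms bounded independently of $N$. Each derivative with
respect to $z$ contributes one more index. Every term produced by the product
rule or the chain rule is an iterated product of the kind just described. Hence
tameness is preserved by such products, by componentwise application of a fixed
smooth function, and by composition with a map of the form
$z+\mbox{tame}$.

\emph{Implicit relations.} Suppose that a smooth function $z'(t,z)$ satisfies
\begin{equation}\label{eq:impl}
 z'=z+t\,w(t,z,z')
\end{equation}
with $w$ tame. For $|t|\le c$, the Neumann series shows that
$M=(I-t\,\partial_{z'}w)^{-1}$ has $\tn M\le2$. Each derivative of $z'$ equals
$M$ times a sum of products of derivatives of $z+tw$ and lower derivatives of
$z'$. By induction, $z'-z$ and $M$ are tame. The same holds for the inverse
map, which satisfies a relation of the same form. The argument also applies to
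$\Phi_t=\mathrm{id}+\int_0^tf\circ\Phi_r\,\rmd r$, because $f$ is tame by
Eq.~(\ref{eq:A}).

\emph{A sweep.} A sweep in increasing order has the form~(\ref{eq:impl}), where
$w_i$ depends on
\[t,\quad x_1',\ldots,x_{i-1}',\quad x_i,\;v_i,\quad x_{i+1},\ldots,x_N.\]
Decreasing order is similar. By Sections~\ref{ss:plane} and~\ref{ss:split},
$w_i$ is a fixed smooth function of $t$, of $v_i$, of
$F_i,\partial_iF_i,\ldots,\partial_i^kF_i$ at the current point, and of the
average of $F_i$ over the segment of length $|a|$ that is traversed. (The
energy difference is $-a$ times this average.) It vanishes if $|F_i|\ge2$, so
its arguments may be confined to a fixed compact set. Equation~(\ref{eq:A})
bounds the derivatives of these arguments in the norm $\tn\cdot$. Because
suprema are taken entry by entry, it does not matter that different components
are evaluated at different points. Thus $w$ is tame. For the same reason, so is
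the block diagonal matrix $D$ with the entries~(\ref{eq:sigma}).

It follows that $\Psi_t-\mathrm{id}$, $\Phi_t-\mathrm{id}$, and the
corresponding differences for the inverses are tame. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
 \Psi_t^{\pm1}=\mathrm{id}\pm tf+t^2\cdot\mbox{tame},\qquad
 \Phi_t^{\pm1}=\mathrm{id}\pm tf+t^2\cdot\mbox{tame}.
\end{equation}
This proves parts (a) and (b) of Lemma~\ref{le:tame}.

\emph{The stream matrix.} If a diffeomorphism $W$ preserves $\rho$, then
Eq.~(\ref{eq:parts}) shows that it carries the field $\divr A$ to the field
with stream matrix
\begin{equation}\label{eq:push}
 (\partial_zW\,A\,\partial_zW\T)\circ W^{-1}.
\end{equation}
The field that generates a sweep is a sum over $i$. The $i$th term is the field
that generates the $i$th planar step, carried forward by the later steps. The
derivative of the final state with respect to the output of the $i$th step is
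the $i$th block column of $M$. The sweep therefore has stream matrix $MDM\T$,
which is tame as a function of the final state. The map $\Psi_t$ is a product
of a fixed number of sweeps. Applying Eq.~(\ref{eq:push}) to each and adding
gives a tame $A_t$. This proves part (c).

\section{Demonstration of the Bound for Convex Potentials}\label{app:convex}

The argument is a resolvent estimate. Its test function is of the kind used in
hypocoercivity.\cite{DoMS15,CaLW23} The last step is a discrete form of the
quantitative Gearhart--Pr\"uss argument.\cite{Wei21}

After the rescaling, Eq.~(\ref{eq:A}) still holds, $L_1$ may be replaced by
$\lambda=1/(8\log\kappa)$, and the Poincar\'e constant is at most
$K=\kappa/\lambda=\eta^{-2}$. Let $\Pi$ denote averaging over $v$. Let
$X=f\cdot\nabla$, with stream matrix $A$ given by Eq.~(\ref{eq:stream}). Let
$X^0$ and $A^0$ be the same objects for Eq.~(\ref{eq:iso}).

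\emph{Large forces are rare.} For smooth $\psi(x)$ of compact support,
\begin{equation}\label{eq:rare}
 \int_{|F_i|\ge1}|\psi|^2\rho_\mathrm{x}
 \le32\|\partial_i\psi\|^2+\frac8K\|\psi\|^2.
\end{equation}
To prove this, let $\mu(F)$ be the odd function that equals
$\min\{1,\rme^{(F-1)/(4\lambda)}\}$ for $F\ge\frac12$ and is linear on
$[-\frac12,\frac12]$. Then $\mu(\frac12)=1/\kappa$, and
\[\lambda|\mu'|\le\tfrac12F\mu+2/K,\qquad\mu^2\le2F\mu.\]
Since $\partial_i\rho_\mathrm{x}=F_i\rho_\mathrm{x}$, integration by parts
gives, with $\mu=\mu(F_i)$,
\[\int F_i\mu|\psi|^2\rho_\mathrm{x}
 \le\int\bigl(\lambda|\mu'||\psi|^2+\tfrac18\mu^2|\psi|^2
 +8|\partial_i\psi|^2\bigr)\rho_\mathrm{x}.\]
Three quarters of the left-hand side absorbs the terms in $F_i\mu$.
Equation~(\ref{eq:rare}) follows, since $F\mu\ge1$ for $|F|\ge1$.

\emph{Approximate eigenfunctions.} Let $w$ be a complex test function with mean
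zero and $\|w\|=1$, and let $|\omega|\le\pi$. Define $\epsilon\ge0$ by
\[\|\calP w-\rme^{\rmi\omega}w\|=\eta\epsilon^2.\]
We show that $\epsilon\ge c$. It may be assumed that $\epsilon\le1$.

Put $q=\calS w$ and $q'=q\circ\Phi_1$, so that $\calP w=\calS q'$. Since
$1-\|\calP w\|^2\le2\eta\epsilon^2$, Eq.~(\ref{eq:S1}) gives
$\|\nabla q\|\le C\epsilon$. Since $I-\calS\le I-\calS^2$, both
$((I-\calS)w,w)$ and $((I-\calS)q',q')$ are at most $2\eta\epsilon^2$. Now
\[q'-\rme^{\rmi\omega}q=(I-\calS)q'+(\calP w-\rme^{\rmi\omega}w)
 +\rme^{\rmi\omega}(I-\calS)w.\]
Hence $\|q'-\rme^{\rmi\omega}q\|\le C\epsilon$. Also, by Eq.~(\ref{eq:S2}) and
the Cauchy--Schwarz inequality for $I-\calS$,
\begin{equation}\label{eq:up}
 |(q'-\rme^{\rmi\omega}q,\;g)|\le C\eta\epsilon(\|g\|+\|\nabla g\|)
\end{equation}
for every $g$ for which the right-hand side is finite.

Let $\phi=\Pi q$. It has mean zero, and $\|\phi\|\le1$. Because
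$-(\log\gamma)''\ge4$, one has $\|q-\phi\|\le\|\nabla_vq\|\le C\epsilon$, so
$\|\phi\|\ge1-C\epsilon$. The $v_i$ are orthogonal, so
$\|X\phi\|\le\|\nabla\phi\|\le C\epsilon$. Thus
$\|q\circ\Phi_t-\phi\|\le C\epsilon$ for $0\le t\le1$. Taking $t=1$ shows that
$|\omega|\le C\epsilon$. The functions
$q_t=\rme^{-\rmi\omega t}q\circ\Phi_t$ therefore satisfy
\begin{equation}\label{eq:qt}
 \|q_t-\phi\|+\|\nabla q_t\|\le C\epsilon,\qquad0\le t\le1.
\end{equation}

\emph{The test function.} Let $\calL=\Delta+F\cdot\nabla$. Let $\psi(x)$ be the
solution of $(\omega^2-\calL)\psi=\phi$ with mean zero, and put
\[g=p\cdot\nabla\psi-\rmi\omega\psi.\]
For convex $V$, Bochner's identity gives $\|\nabla^2\psi\|\le\|\calL\psi\|$,
with the Frobenius norm on the left.\cite{BaGL14} By the spectral theorem,
\[\|\nabla^2\psi\|+|\omega|\,\|\nabla\psi\|\le C,\qquad
 \|\nabla\psi\|+|\omega|\,\|\psi\|\le C\sqrt K.\]
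The integrations by parts below are justified by approximating $\psi$ in the
graph norm of $\calL$ by smooth functions of compact support, which form a
core.\cite{BaGL14} No boundary terms arise in $v$, because $p\gamma\to0$ as
$v\to\pm1$.

The functions $p(v)$ and $p'(v)=1/\theta(v)$ are square integrable against
$\gamma$, and $p$ is odd. Hence
\[\|\nabla_xg\|\le C,\qquad\|g\|+\|\nabla_vg\|\le C\sqrt K=C/\eta.\]
Next, $X^0p_i=F_i$ gives
\[(X^0-\rmi\omega)g=-\phi
 +\sum_{i,j}(p_iv_j-\delta_{ij})\partial_i\partial_j\psi
 -\rmi\omega(p+v)\cdot\nabla\psi.\]
Since $\int pv\gamma=-\int p\,(\gamma\theta)'=1$, the last two terms have zero
average over $v$. In the double sum, terms belonging to different sets
$\{i,j\}$ are orthogonal. Therefore
\begin{equation}\label{eq:Xg}
 \Pi(X^0-\rmi\omega)g=-\phi,\qquad\|(X^0-\rmi\omega)g\|\le C.
\end{equation}
The $i$th block of $A-A^0$ vanishes unless $|F_i|\ge1$, and
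$\theta(v_i)\partial g/\partial v_i=\partial_i\psi$. Applying
Eq.~(\ref{eq:rare}) to each $\partial_i\psi$ gives
\begin{equation}\label{eq:damp}
 \|(A-A^0)\nabla g\|^2
 \le\|\nabla_xg\|^2+32\|\nabla^2\psi\|^2+\frac8K\|\nabla\psi\|^2\le C.
\end{equation}

By Eq.~(\ref{eq:parts}) and Eqs.~(\ref{eq:qt})--(\ref{eq:damp}),
\[\frac{\rmd}{\rmd t}(q_t,g)
 =-(q_t,(X^0-\rmi\omega)g)+\int\nabla\bar g\T(A-A^0)\nabla q_t\,\rho\,\rmd z
 =\|\phi\|^2+O(\epsilon).\]
By Eq.~(\ref{eq:up}), the integral of the left-hand side over $0\le t\le1$ is
$O(\epsilon)$. Thus $\|\phi\|^2\le C\epsilon$. Together with
$\|\phi\|\ge1-C\epsilon$, this forces $\epsilon\ge c$.

\emph{From the resolvent to the relaxation time.} It has been shown that
$\|(\rme^{\rmi\omega}-\calP)w\|\ge\delta\|w\|$ on functions of mean zero, with
$\delta=c\eta$. On that space, let $R_r=(r\rme^{\rmi\omega}-\calP)^{-1}$ for
$r>1$. If $r\le1+\delta/2$, then $\|R_r\|_0\le2/\delta$, and the resolvent
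identity gives $\|R_rw\|\le3\|R_{1+\delta}w\|$. Square this, integrate over
$\omega$ using Parseval's identity, and let $r\to1$:
\[\sum_{n\ge0}\|\calP^nw\|^2\le9\sum_{n\ge0}(1+\delta)^{-2n-2}\|w\|^2
 \le\frac9{2\delta}\|w\|^2.\]
The terms on the left are nonincreasing, so $n(\calP)\le18/\delta\le C/\eta$.

\section{Demonstration for Velocity Refreshment Alone}\label{app:bdd}

Here $\calS=\calS_v$. Let $W$ be any of $\Psi_h^{\pm\nu}$ and $\Phi_{\pm\tau}$,
and write $W(x,v)=(x',v')$. The $x$ component of $f$ is $v$. Hence
Eq.~(\ref{eq:taylor}) and the chain rule, applied over $\nu$ steps, give
\[\tn{\partial_zW}+\tn{\partial_z^2W}\le C,\qquad
 \tn{\partial_vx'\mp\tau I}\le C\tau^2.\]
Choose $\tau_0\le h_0$ so that $C\tau_0\le\frac12$. From now on, constants may
depend on $\tau$. The matrix $Q=(\partial_vx')^{-1}\partial_xx'$ satisfies
$\tn Q+\tn{\partial_vQ}\le C$.

Let $\calP_W\phi=\calS\psi$, where $\psi=(\calS\phi)\circ W$. We claim that the
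\emph{full} gradient satisfies
\begin{equation}\label{eq:hypo}
 \eta\|\nabla\calP_W\phi\|^2\le C(\|\phi\|^2-\|\calP_W\phi\|^2).
\end{equation}
For $\nabla_v$ this is Eq.~(\ref{eq:S1}). For $\nabla_x$, which commutes with
$\calS$, take $\phi$ real, fix a unit vector $e$, and put $w=Qe$. The chain
rule gives
\begin{equation}\label{eq:shift}
 e\cdot\nabla_x\psi=w\cdot\nabla_v\psi
 +(\partial_xv'\,e-\partial_vv'\,w)\cdot(\nabla_v\calS\phi)\circ W.
\end{equation}
The vector in parentheses has length at most $C$. The bounds on $Q$ and the
Cauchy--Schwarz inequality also give
\[\sum_i\sup|w_i|^2+\sum_{i,j}\sup|\partial w_i/\partial v_j|^2\le C.\]

Given $y$, the refreshed velocities are independent, with potentials
$U_i(v)=-\log\gamma(v)+(v-y_i)^2/(2\eta)$. Denote their expectation by $\E_y$,
and put $l=\sum_i(w_iU_i'-\partial w_i/\partial v_i)$. The double zeros of
$\gamma$ permit integration by parts, which yields $\E_yl=0$ and
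\[\E_y[w\cdot\nabla_v\psi]=\E_y[\psi\,l],\qquad
 \E_yl^2=\E_y\Bigl[\sum_iU_i''w_i^2
 +\sum_{i,j}\frac{\partial w_i}{\partial v_j}
 \frac{\partial w_j}{\partial v_i}\Bigr].\]
Now $\E_yU_i''=2r^2+1/\eta$, where $r^2=\E_y[(1+v)^{-2}+(1-v)^{-2}]$. Another
integration by parts gives
\[\E_y\frac1{(1+v)^2}=\E_y\frac2{1-v^2}
 +\frac1\eta\Bigl(1-(1+y_i)\,\E_y\frac1{1+v}\Bigr).\]
Here $-(1+y_i)\le\sqrt\eta\,|\xi_i|$. Adding the mirror image of this identity
gives
\[r^2\le2\sqrt2\,r+2/\eta+\sqrt{2/\eta}\,|\xi_i|\,r,\]
so $r^2\le C(1+\xi_i^2)/\eta$. After averaging over $y$, the variance of $l$ is
therefore at most $C/\eta$, for every starting point. Apply $\calS$ to
Eq.~(\ref{eq:shift}) and maximize over $e$:
\[|\nabla_x\calS\psi|^2\le\frac C\eta\bigl(\calS\psi^2-(\calS\psi)^2\bigr)
 +C\,\calS\bigl(|\nabla_v\calS\phi|^2\circ W\bigr).\]
Integration, Eq.~(\ref{eq:S1}), and $\|\psi\|=\|\calS\phi\|$ prove
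Eq.~(\ref{eq:hypo}).

Equations~(\ref{eq:S1}) and~(\ref{eq:S2}) imply
$\|\nabla\calS\phi\|\le C\|\nabla\phi\|$ for the full gradient. Use
Eq.~(\ref{eq:duh}) with $\calP_h\phi$ and $\calP_h^*g$ in place of $\phi$ and
$g$. Every function to which $\nabla\calS$ is applied is then in the range of
some $\calP_W$. By Eq.~(\ref{eq:hypo}), both sums telescope, and
\[\|\calP_h^{n+2}-\calP_h\calP^n\calP_h\|\le Ch^k/\eta.\]
This gives the inequality of Theorem~\ref{th:bdd}. Using $\calP\phi$ and
$\calP^*g$ instead gives the interchanged one. If $Ch^k/\eta\le\frac14$, then
$n(\calP_h)\le2n(\calP)+2\le4n(\calP)$, and conversely.

\end{document}
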